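# Finite element verification of second order conditions on boundary arcs of arbitrary order in parabolic boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation with a nonlinear, controlled boundary condition and state constraints $\int_\Omega\Phi_i w(t)\,dx\le c_i(t)$. Coercivity of the second variation on the whole control space can be read off from a finite element semidiscretization. We prove the same for coercivity on the subspace tangent to the active state constraints, provided that the boundary condition is nondegenerate in the control. For one constraint, inactive at $t=0$, either of two conditions suffices: the contact set has finitely many components, or the weight is smooth and not flat on the whole boundary. The order of the constraint may be fractional, and in the first case infinite. Every convergent Galerkin scheme works, without any discrete constraint qualification. If the control bounds are inactive, strict complementarity holds and no contact point is isolated, the discrete coercivity constants converge to the exact constant of quadratic growth.

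**Key words.** Optimal control, parabolic equation, state constraint of higher order, second order condition, finite element method, spectral synthesis

**AMS subject classifications.** 49K20, 49M25, 65M60, 30D20

## 1. Introduction.

Second order sufficient conditions for parabolic boundary control with state constraints were established by GOLDBERG and TRÖLTZSCH [11]. Their paper ends with a way of checking them. By [11, Thm. 5.1], the second variation is coercive on the whole control space if and only if its finite element approximations are uniformly coercive. This test ignores the state constraints. Later sufficient conditions ask for positivity only in directions that are tangent, or almost tangent, to the active constraints; see RAYMOND and TRÖLTZSCH [18], CASAS, DE LOS REYES and TRÖLTZSCH [7], and CASAS, MATEOS and RÖSCH [8]. In computations one likewise tests a projected Hessian, as in MITTELMANN [17]. This raises a question.

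*Is the finite element test still correct when it is restricted to the directions tangent to the active state constraints?*

There is reason for doubt. A boundary arc imposes infinitely many equations, and their discrete solution space might be too small. The test would then accept a saddle point on every mesh. The usual safeguard is a right inverse of the discrete constraint operator that is bounded uniformly in the mesh size. That approach requires the discretization to respect the order of the constraint, and here it does not. A weight vanishing to order $j$ at the boundary gives a constraint of order $1+j/2$, and a weight with compact support gives one of infinite order. The discrete order is an integer, and it equals one whenever the $L_2$-projection of the weight has a nonzero trace.

Earlier work leaves the question open. DONTCHEV and HAGER [9] discretize first order constraints for ordinary differential equations under a uniform independence condition. LUDOVICI, NEITZEL and WOLLNER [16] treat parabolic problems, but assume the continuous second order condition. RÖSCH and WACHSMUTH [19] infer optimality from discrete data, for elliptic problems without state constraints.

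The continuous theory has a related gap. Matching necessary and sufficient conditions are known for constraints of finite integer order, by BONNANS and HERMANT [4] for differential equations and by BONNANS, DE LA VEGA and DUPUIS [3] for integral equations. For parabolic equations with constraints of the present type, the results known to us concern first order; see BONNANS and JAISSON [5] and ARONNA, BONNANS and KRÖNER [2].

We show that the test remains correct (Theorem 5.2). We assume that the derivative of the boundary condition with respect to the control stays away from zero, and that the constraints are inactive at $t=0$. For a single constraint, the theorem then covers

- every nonzero weight in $L_2(\Omega)$, if the contact set has finitely many components;
- every contact set, if the weight is smooth and does not vanish to infinite order on the whole boundary.

Several constraints are allowed. Those active together must have finite order and independent leading coefficients. If the control bounds are inactive, strict complementarity holds and no contact point is isolated, we also obtain second order conditions without a gap (Theorem 5.3). As in [11], only the space variable is discretized.

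The proof replaces the order of the constraint by the analyticity of its transfer function in a sector wider than a half-plane. Section 3 uses this to build controls whose output is a short pulse, with bounds independent of the mesh. The combination of canonical products and Gevrey functions comes from FATTORINI and RUSSELL [10] and LAROCHE, MARTIN and ROUCHON [13]. Section 4 shows that a small change of the control prolongs any arc on which the output vanishes. This is a weighted approximation problem of the kind studied by LEVINSON and McKEAN [15], and the auxiliary entire function of type zero is a device from DE BRANGES [6].

*Notation.* We write $\Sigma=(0,T)\times\Gamma$, $H=L_2(\Sigma)$ and $\mathcal H=L_2(\mathbb R\times\Gamma)$. Elements of $H$ are extended by zero. The symbols $(\cdot,\cdot)$, $(\cdot,\cdot)_\Gamma$ and $\langle\cdot,\cdot\rangle$ denote integrals of products over $\Omega$, $\Gamma$ and $\mathbb R\times\Gamma$, without complex conjugation. Unmarked norms of functions are $L_2$-norms, $\tau$ is the trace, $*$ is convolution in time, and $\hat f(s)=\int e^{-st}f(t)\,dt$. The parameter $h$ runs through a null sequence. The value $h=0$, or a missing index $h$, refers to the undiscretized problem.

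## 2. Formulation of the problem.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^\infty$-boundary $\Gamma$. Problem (P) is to minimize
$$J(u)=\int_\Omega\varphi(x,w(T))\,dx+\int_0^T\!\!\int_\Omega\psi(t,x,w)\,dx\,dt+\int_\Sigma\chi(t,x,w,u)\,dS\,dt$$
subject to
$$w_t=(\Delta-1)w,\qquad w(0)=w_0,\qquad \partial_nw=b(t,x,w,u),$$
$$u_1\le u\le u_2,\qquad (\Phi_i,w(t))\le c_i(t)\quad\text{on }[0,T],\quad i=1,\dots,k.$$
The data are those of [11]. Thus $\varphi,\psi,\chi,b$ are of class $C^2$, $u_1,u_2$ are bounded, and the $c_i$ are continuous. Further, $w_0,\Phi_i\in W^\sigma_p(\Omega)$ with $p>n+1$ and $n/p<\sigma<1+1/p$. Every control within the bounds is assumed to have a unique continuous state on $[0,T]$.

Linearization at a reference control gives the equation
$$w_t=(\Delta-1)w,\qquad w(0)=0,\qquad \partial_nw=b_ww+b_uz, \tag{2.1}$$
whose solution for $z\in H$ we call $w[z]$. The second derivative of the Lagrange function has the form
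$$Q(w,z)=\int_\Sigma\big(q_{ww}w^2+2q_{wu}wz+q_{uu}z^2\big)\,dS\,dt+Q_0(w). \tag{2.2}$$
Up to and including Theorem 5.2, the coefficients in (2.1) and (2.2) may be arbitrary elements of $L_\infty(\Sigma)$. Likewise $Q_0$ may be any continuous quadratic form on $C([0,T],L_2(\Omega))$, and the $\Phi_i$ any nonzero elements of $L_2(\Omega)$.

Let $V_h\subset H^1(\Omega)$ be finite dimensional spaces. We assume only that $\operatorname{dist}_{H^1}(v,V_h)\to0$ for each $v\in H^1(\Omega)$. With $a(w,v)=(\nabla w,\nabla v)+(w,v)$, the approximation $w_h[z]$ has values in $V_h$ and solves
$$(w_h',v)+a(w_h,v)=(b_ww_h+b_uz,v)_\Gamma\quad(v\in V_h),\qquad w_h(0)=0.$$
For a tuple $E=(E_1,\dots,E_k)$ of compact subsets of $(0,T]$ put
$$\mathcal C_h(E)=\{z\in H:\ (\Phi_i,w_h[z](t))=0\ \text{ for }t\in E_i,\ i=1,\dots,k\},$$
$$\delta_h(E)=\inf\{Q(w_h[z],z):\ z\in\mathcal C_h(E),\ \|z\|=1\}.$$
The question is whether $\delta_h(E)\to\delta(E)$. The case in which all $E_i$ are empty is [11, Thm. 5.1].

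DEFINITION 1. *A weight $\Phi\in C^\infty(\overline\Omega)$ has* finite order *if $\partial_n^j\Phi|_\Gamma\not\equiv0$ for some $j\ge0$. For the least such $j$, we call $1+j/2$ its* order *and $(-1)^j\partial_n^j\Phi|_\Gamma$ its* leading coefficient.

We make two assumptions throughout.

**(H1)** $|b_u|\ge\text{const}>0$ a.e. on $\Sigma$.

**(H2)** The sets $E_i$ are covered by disjoint compact intervals $I_1<\dots<I_m$ in $(0,T]$, called *blocks*, which may be single points. With $\mathcal A_l=\{i:E_i\cap I_l\ne\emptyset\}$, each block is of one of two types:

- (a) $\mathcal A_l$ consists of one index $i$, and $I_l\subset E_i$;
- (b) the weights $\Phi_i$, $i\in\mathcal A_l$, have finite order and linearly independent leading coefficients.

Type (a) places no condition on the weight, and type (b) none on the sets.

We shall use the boundary flux $f=b_ww+b_uz$ as the control. Let $L_hf$ be the state produced by the flux $f$, that is, the solution for $b_w=0$ and $b_u=1$. Put
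$$(K_{i,h}f)(t)=(\Phi_i,L_hf(t)),\qquad Z_hf=(f-b_w\tau L_hf)/b_u .$$
We call $K_{i,h}f$ an *output*. The operators $L_h$ and $K_{i,h}$ are causal convolutions. They act on $\mathcal H$, and on locally square integrable functions with support bounded below in time. By (H1) and the unique solvability of the linearized equations, $Z_h$ is an isomorphism of $H$ and $w_h[Z_hf]=L_hf$. Hence
$$\mathcal C_h(E)=Z_h\,\mathcal N_h(E),\qquad \mathcal N_h(E)=\{f\in H:\ K_{i,h}f=0\text{ on }E_i\text{ for all }i\}.$$

Let $S=\{s\ne0:|\arg s|<3\pi/4\}$. For $s\in S\cup\{0\}$ and $e\in L_2(\Gamma)$, let $\Lambda_h(s)e$ be the solution $w$ in the complexified space $V_h$ of
$$s(w,v)+a(w,v)=(e,v)_\Gamma\qquad(v\in V_h).$$
Define the holomorphic function $\kappa_{i,h}:S\to L_2(\Gamma)$ by $(\kappa_{i,h}(s),e)_\Gamma=(\Phi_i,\Lambda_h(s)e)$. Then $\widehat{K_{i,h}f}=(\kappa_{i,h},\hat f)_\Gamma$. If $A$ is the Neumann realization of $1-\Delta$, then $\kappa_i(s)=\tau(s+A)^{-1}\Phi_i$.

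LEMMA 2.1. *The functions $\kappa_{i,h}$ are uniformly bounded in $S$ and converge pointwise to $\kappa_i$. The map $f\mapsto(Lf,\tau Lf)$ from $H$ to $Y=C([0,T],L_2(\Omega))\times H$ is compact, and its discrete versions converge to it in operator norm. The same holds for $z\mapsto(w[z],\tau w[z])$. Moreover, $Z_h\to Z$ in norm.*

Proof: In $S$ we have $|s\|v\|^2+\|v\|_{H^1}^2|\ge c(|s|\|v\|^2+\|v\|^2_{H^1})$. Together with $\|\tau v\|^2\le C\|v\|\|v\|_{H^1}$ this gives, uniformly in $h$,
$$\|\Lambda_h(s)e\|\le C(1+|s|)^{-3/4}\|e\|,\qquad \|\tau\Lambda_h(s)e\|\le C(1+|s|)^{-1/2}\|e\|. \tag{2.3}$$
The operator $\Lambda(s):L_2(\Gamma)\to H^1(\Omega)$ is compact. By Céa's lemma, $\Lambda_h(s)\to\Lambda(s)$ in norm, uniformly for bounded $s$. The assertions on $\kappa_{i,h}$ follow, and by (2.3)
$$\sup_\omega\|\tau(\Lambda_h-\Lambda)(i\omega)\|\to0,\qquad\int_{\mathbb R}\|(\Lambda_h-\Lambda)(i\omega)\|^2_{L_2(\Gamma)\to L_2(\Omega)}\,d\omega\to0 .$$
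Plancherel's theorem and Fourier inversion give norm convergence in the two components of $Y$. The discrete maps are compact, hence so is their limit. Finally $Z_h\to Z$, so that $Z_h^{-1}\to Z^{-1}$, and $w_h[z]=L_hZ_h^{-1}z$. □

## 3. Correction of outputs, uniformly in the mesh.

We begin with a fact from potential theory. For $\gamma\ge1$ let $S_\gamma=\{s\neq\gamma:|\arg(s-\gamma)|<5\pi/8\}$. Points of $S_\gamma$ satisfy $|\arg s|<5\pi/8$ and $|s|\ge\gamma/2$.

LEMMA 3.1. *Let $U\le0$ be subharmonic in $S$. Let $s_0>0$ and $s_1>\gamma$ satisfy $U(s_0)\ge-C_0$ and $U(s_1)\ge-C_1$. Let $\nu$ be the restriction of $\frac1{2\pi}\Delta U$ to $S_\gamma$. Then*
$$\int|\xi|^{-2/3}\,d\nu(\xi)\le C, \tag{3.1}$$
*where $C$ depends only on $s_0$ and $C_0$. In $S_\gamma$,*
$$U(s)=\int\log|1-s/\xi|\,d\nu(\xi)+U_0(s)$$
*with a harmonic function $U_0$, and*
$$|U_0(s)|+|s||\nabla U_0(s)|\le C'|s|^{4/5}\qquad(\operatorname{Re}s\ge0,\ |s|\ge10\gamma). \tag{3.2}$$
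*Here $C'$ depends only on $s_0,s_1,C_0,C_1$ and $\gamma$.*

Proof: The Green function of $S$ is
$$\mathcal G(s,\xi)=\log\frac{|s^{2/3}+\bar\xi^{2/3}|}{|s^{2/3}-\xi^{2/3}|},$$
and the Riesz decomposition gives $U\le-\int\mathcal G(\cdot,\xi)\,d\nu(\xi)$. Since $\mathcal G(s_0,\xi)\ge c|\xi|^{-2/3}$ on $S_\gamma$, with $c$ independent of $\gamma$, we obtain (3.1). So the logarithmic integral converges, and $U_0$ is harmonic.

For $s,\xi\in S_\gamma$,
$$-\mathcal G(s,\xi)-\log|1-s/\xi|\le C|s/\xi|^{2/3}.$$
Indeed, for $|s|\le|\xi|/2$ both terms are $O(|s/\xi|^{2/3})$. For the other $s$ their sum is bounded above, because the singularities cancel.

Consequently $U_0\le C|s|^{2/3}$, and $C''\operatorname{Re}s^{2/3}-U_0$ is a positive harmonic function in $S_\gamma$ for suitable $C''$. Its value at $s_1$ is bounded, as $U_0(s_1)\ge-C_1-Cs_1^{2/3}$. The map $(s-\gamma)^{4/5}$ takes $S_\gamma$ onto the right half-plane, and the region in (3.2) into a proper subsector. Harnack's inequality and the gradient bound for positive harmonic functions give (3.2). □

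Fix a block. Given real functions $e_j\in L_\infty(\Gamma)$, $j\in\mathcal A_l$, put
$$\mathbf D_h(s)=\big((\kappa_{i,h}(s),e_j)_\Gamma\big)_{i,j\in\mathcal A_l},\qquad D_h=\det\mathbf D_h .$$

LEMMA 3.2. *The $e_j$ can be chosen so that $D\not\equiv0$. For type (b) one may take the leading coefficients. If $\alpha_i$ is the order of $\Phi_i$, then*
$$s^{\alpha_i}\kappa_i(s)\to e_i\quad\text{in }L_2(\Gamma)\qquad(|s|\to\infty,\ \operatorname{Re}s\ge0). \tag{3.3}$$

Proof: The residues of $\kappa_i$ are the traces of the components of $\Phi_i$ in the eigenspaces of $A$. A Neumann eigenfunction with zero trace vanishes. Hence $\kappa_i\not\equiv0$, which settles type (a).

For smooth $\Psi$ write $\kappa[\Psi]=\tau(s+A)^{-1}\Psi$. By (2.3), $\|\kappa[\Psi]\|\le C|s|^{-3/4}\|\Psi\|$. Green's formula gives
$$s\,\kappa[\Psi]=\tau\Psi-\tau\Lambda(s)\partial_n\Psi+\kappa[(\Delta-1)\Psi]. \tag{3.4}$$
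Extend a smooth function $e$ on $\Gamma$ constantly along the normals and cut it off. The function $\Psi=s^{-1/2}e\exp(-\sqrt s\operatorname{dist}(\cdot,\Gamma))$ satisfies $\partial_n\Psi=e$ and $\|(s+1-\Delta)\Psi\|=O(|s|^{-1/4})$. So (3.4) yields
$$\tau\Lambda(s)e=s^{-1/2}e+O(|s|^{-1}).$$

Now (3.4) with $\Psi=\Phi_i$ proves (3.3) for the orders $1$ and $3/2$. For higher orders it reads $s\kappa[\Phi_i]=\kappa[(\Delta-1)\Phi_i]$. The weight $(\Delta-1)\Phi_i$ has order $\alpha_i-1$ and the same leading coefficient, so (3.3) follows by induction. Thus $\operatorname{diag}(s^{\alpha_i})\mathbf D(s)$ tends to the Gram matrix of the $e_i$, which is invertible. □

For each $\varrho>0$ fix a Gevrey function $\eta=\eta_\varrho\ge0$ with support in $[0,\varrho]$, integral one, and
$$|\hat\eta(s)|\le C_\varrho\exp(-|s|^{9/10})\qquad(\operatorname{Re}s\ge0).$$

LEMMA 3.3. *Fix a block and $\varrho,\varepsilon>0$. For $h=0$ and all small $h$ there are a real continuous function $\beta_h$ with support in $[0,\varrho]$, and real controls $r_{i,h}$, $i\in\mathcal A_l$, vanishing for $t<0$, such that*
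$$\|\beta_h-\eta\|_{L_1}\le\varepsilon,\qquad |r_{i,h}(t,x)|\le Ce^{Ct},$$
$$K_{i,h}r_{i,h}=\beta_h,\qquad K_{j,h}r_{i,h}=0\quad(j\in\mathcal A_l,\ j\ne i).$$
*The constant $C$ does not depend on $h$.*

Proof: Choose $s_0>0$ with $D(s_0)\ne0$. For $\gamma\ge1$, to be fixed below, choose $s_1>\gamma$ with $D(s_1)\neq0$. By Lemma 2.1, Lemma 3.1 applies to $U=\log|D_h|-\text{const}$ for all small $h$, with common constants. Let
$$B_h(s)=\prod_\xi(1-s/\xi),$$
where $\xi$ runs through the zeros of $D_h$ in $S_\gamma$, with multiplicity. This is an entire function, real on the real axis. From (3.1), $|\xi|\ge\gamma/2$ and $\log(1+x)\le Cx^{4/5}$ we get
$$|B_h(s)-1|\le\exp\big(C\gamma^{-2/15}|s|^{4/5}\big)-1\qquad(s\in\mathbb C),$$
with $C$ independent of $\gamma$ and $h$.

Define $\hat\beta_h=\hat\eta B_h$. By the Paley–Wiener theorem, $\beta_h$ is supported in $[0,\varrho]$. By Fourier inversion and dominated convergence, $\|\beta_h-\eta\|_{L_1}\le\varepsilon$ once $\gamma$ is large. Fix such a $\gamma$.

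By (3.2), $B_h/D_h$ is holomorphic for $\operatorname{Re}s\ge10\gamma$, and bounded there by $C\exp(C'|s|^{4/5})$, uniformly in $h$. Put
$$\hat r_{i,h}=\hat\eta\,\frac{B_h}{D_h}\sum_{j\in\mathcal A_l}(\operatorname{adj}\mathbf D_h)_{ji}\,e_j .$$
This decays rapidly in that half-plane, uniformly in $h$. Its inverse Laplace transform vanishes for $t<0$ and is bounded by $Ce^{10\gamma t}$. The outputs are as stated because $\mathbf D_h\operatorname{adj}\mathbf D_h=D_hI$. □

The constant in Lemma 3.3 may be very large. This does no harm, since it will only multiply errors that tend to zero with $h$. In the next lemma, neighbourhoods are relative to $[0,T]$.

LEMMA 3.4. *Let $E_i'\subset E_i$ be closed. Let $(f_h)$ be bounded in $H$, with*
$$\sup_h\|f_h(\cdot-\theta)-f_h\|\to0\quad(\theta\downarrow0), \tag{3.5}$$
*and let $K_{i,h}f_h\to0$ uniformly on a neighbourhood of $E_i'$, for each $i$. Then there are $\tilde f_h\in H$ with $\|\tilde f_h-f_h\|\to0$ such that, for small $h$, $K_{i,h}\tilde f_h=0$ on a fixed neighbourhood of $E'_i$. If $f_h\in L_\infty(\Sigma)$, then $\tilde f_h\in L_\infty(\Sigma)$.*

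*The statement also holds with $K_i$ in place of every $K_{i,h}$.*

Proof: Choose $d>0$ so that the convergence holds on the $3d$-neighbourhoods of the $E_i'$ and the $3d$-neighbourhoods of the blocks are disjoint. Let $W_{i,l}$ be the $2d$-neighbourhood of $E_i'\cap I_l$. Take $\varrho<d/m$ and $\varepsilon\in(0,1)$, and let $\beta^l_h,r^l_{i,h}$ be given by Lemma 3.3 for block $l$. Starting from $f^0_h=f_h$, define
$$f_h^l=\beta_h^l*f_h^{l-1}-\sum_{i\in\mathcal A_l}r^l_{i,h}*\big(1_{W_{i,l}}K_{i,h}f_h^{l-1}\big),\qquad l=1,\dots,m .$$

By induction, $f^l_h=\beta^l_h*\dots*\beta_h^1*f_h+o(1)$ in $H$. Indeed, this formula for $l-1$ gives $K_{i,h}f^{l-1}_h\to0$ uniformly on $W_{i,l}$, and the $r^l_{i,h}$ are uniformly bounded on $\Sigma$.

For $i\in\mathcal A_l$ we have
$$K_{i,h}f_h^l=\beta^l_h*\big((1-1_{W_{i,l}})K_{i,h}f_h^{l-1}\big),$$
which vanishes on the $(2d-\varrho)$-neighbourhood of $E_i'\cap I_l$. Each later convolution with a $\beta$ shrinks this radius by at most $\varrho$. The later correction terms start after this neighbourhood, so by causality they have no effect on it. Thus $K_{i,h}f^m_h=0$ on the $d$-neighbourhood of $E_i'$.

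Finally,
$$\limsup_h\|f^m_h-f_h\|\le C\varepsilon+\sup_h\sup_{0\le\theta\le m\varrho}\|f_h(\cdot-\theta)-f_h\|,$$
where $C$ depends only on $m$ and $\sup_h\|f_h\|$. We obtain $\tilde f_h$ by letting $\varepsilon$ and $\varrho$ tend to zero slowly enough with $h$. The construction preserves $L_\infty(\Sigma)$, and it works equally with the undiscretized operators. □

## 4. Prolongation of arcs.

Lemma 3.4 applies to directions whose output vanishes *near* the contact set. We now show that, apart from isolated contact points, nothing is lost by this restriction. No discretization occurs in this section.

We use the null controllability of the heat equation. For each $d>0$, every state in $L_2(\Omega)$ can be steered to zero in time $d$ by an $L_2$-flux on $\Gamma$ that depends linearly and continuously on the state. This follows from LEBEAU and ROBBIANO [14]: let the state become smooth, extend it to a larger domain, and control from outside $\overline\Omega$.

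For $f\in\mathcal H$, let $X_cf$ be equal to $f$ for $t<c$, to this null control of $Lf(c)$ on $(c,c+d)$, and to zero afterwards. Then $X_c$ is a bounded operator on $\mathcal H$. The state of $X_cf$ equals $Lf$ for $t\le c$ and vanishes for $t\ge c+d$.

In the next two lemmas, $K$ and $\kappa$ belong to one arbitrary weight $\Phi\ne0$. The function $\|\kappa(i\omega)\|$ may be irregular, but most frequencies are well behaved.

LEMMA 4.1. *There is a measurable set $G\subset\mathbb R$ such that*
$$|\{R\le|\omega|\le2R\}\setminus G|\le CR^{13/15}\qquad(R\ge1), \tag{4.1}$$
$$\|\kappa(i\omega')\|\le C\exp\big(C|\omega-\omega'|^{4/5}\big)\,\|\kappa(i\omega)\|\qquad(\omega\in G,\ \omega'\in\mathbb R). \tag{4.2}$$

Proof: Apply Lemma 3.1 with $\gamma=1$ to the subharmonic function $U=\log\|\kappa\|-\text{const}$. Put
$$\Pi(\omega)=\int|i\omega-\xi|^{-4/5}\,d\nu(\xi),\qquad G=\{|\omega|\ge10:\ \Pi(\omega)\le1\}.$$
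By (3.1),
$$\int_{R\le|\omega|\le2R}\Pi\,d\omega\le CR\int(R+|\xi|)^{-4/5}\,d\nu\le CR^{13/15},$$
which gives (4.1).

For $\omega\in G$ and $|\omega'|\ge10$, (3.2) yields
$$U(i\omega')-U(i\omega)\le\int\log\Big(1+\frac{|\omega-\omega'|}{|i\omega-\xi|}\Big)d\nu(\xi)+C|\omega-\omega'|^{4/5}\le C|\omega-\omega'|^{4/5}.$$
For $|\omega'|<10$, use $\|\kappa(i\omega')\|\le C\|\kappa(i\omega_1)\|$ with a fixed $\omega_1\ge10$ at which $\kappa(i\omega_1)\neq0$. □

LEMMA 4.2. *Let $t_1<t_2$. Suppose that $y\in\mathcal H$ is orthogonal to every $f\in\mathcal H$ for which $Kf$ vanishes near $[t_1,t_2]$. Then $y$ is orthogonal to every $f\in H$ for which $Kf$ vanishes on $[t_1,t_2]$.*

Proof: By causality, $y=0$ for $t>t_2$. The hypothesis therefore extends to locally square integrable controls with support bounded below. Let $g=Kf$ vanish on $[t_1,t_2]$. Replacing $f$ by $X_cf$ with $c>t_2$, we may assume that $f$ and $g$ have compact support. Write $g=g_-+g_+$, with $g_-$ supported in $(-\infty,t_1]$ and $g_+$ in $[t_2,\infty)$. Put
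$$F(\theta)=\langle y,f(\cdot+\theta)\rangle,\qquad F_\pm=1_{\{\pm\theta>0\}}F .$$
The function $F$ is continuous, and $\hat F(i\omega)=(\hat y(-i\omega),\hat f(i\omega))_\Gamma$ belongs to $L_1\cap L_2$. We must show that $F(0)=0$.

*Step 1: a multiplier.* Lemma 3.3, applied to the single weight $\Phi$ with $h=0$ and $\varepsilon<1$, gives $r$ with $Kr=\beta\neq0$. The function $\mu(t)=\langle y,r(\cdot-t)\rangle$ is supported in $[t_1-\varrho,t_2]$. For compactly supported $f'\in\mathcal H$, the control $\beta*f'-r*Kf'$ has output zero. Hence
$$\langle y,\beta*f'\rangle=\int\mu\,Kf'\,dt. \tag{4.3}$$
Taking Fourier transforms, we find that a.e. on the imaginary axis
$$\hat y(-s)=M(s)\kappa(s),\qquad M(s)=\hat\mu(-s)/\hat\beta(s). \tag{4.4}$$
In particular, $M$ does not depend on $\varrho$ or $\varepsilon$.

Since $t_1<t_2$, we can write $g_+=\zeta g$, where $\zeta$ is the convolution of $\eta_{t_2-t_1}$ with the indicator of a long interval starting at $t_1$. For $\omega\in G$, (4.2) and (4.4) give
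$$|M\hat g_+|(i\omega)\le C\|\hat y(-i\omega)\|\int e^{-|\omega-\omega'|^{9/10}+C|\omega-\omega'|^{4/5}}\|\hat f(i\omega')\|\,d\omega' .$$
The right side is a product of two $L_2$-functions. Therefore
$$\int_G|M\hat g_+|(i\omega)\,d\omega<\infty. \tag{4.5}$$

*Step 2: an entire function.* Let $\check\mu(t)=\mu(-t)$. Applied to the translates of $f$, (4.3) says $\beta*F=\check\mu*g$. Hence
$$\Theta:=\check\mu*g_+-\beta*F_+=\beta*F_--\check\mu*g_- .$$
The first expression is supported in $[0,\infty)$ and the second in $(-\infty,\varrho]$. So $\Theta$ is supported in $[0,\varrho]$.

On the imaginary axis, the meromorphic function $P=\hat\Theta/\hat\beta$ satisfies
$$P=M\hat g_+-\hat F_+ . \tag{4.6}$$
It is therefore independent of $\varrho$ and $\varepsilon$. As these parameters tend to zero, $\hat\beta\to1$ locally uniformly. Thus $P$ is entire.

In the left and the right half-plane, $P$ is a quotient of bounded holomorphic functions and has mean type at most $\varrho$. Nevanlinna's factorization [6, Chap. 1] gives $\int\log^+|P(i\omega)|(1+\omega^2)^{-1}d\omega<\infty$ and, on letting $\varrho\to0$,
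$$\log^+|P(s)|\le\frac1\pi\int\frac{|\operatorname{Re}s|}{|s-i\omega|^2}\log^+|P(i\omega)|\,d\omega\qquad(\operatorname{Re}s\ne0).$$
Let $\ell(R)=\max_{|s|\le R}\log^+|P(s)|$. By subharmonicity, $\ell(R)$ is at most a constant times the mean of $\log^+|P|$ over $|s|\le2R$. Consequently
$$\ell(R)\le C\int\frac{R}{R^2+\omega^2}\log^+|P(i\omega)|\,d\omega\qquad(R\ge1). \tag{4.7}$$

*Step 3: $P=0$.* By (4.5) and (4.6), $P(i\,\cdot)$ belongs to $L_1(G)+L_2(G)$, so $\log^+|P|$ is integrable over $G$. Thus $G\cup[-1,1]$ contributes $O(1/R)$ to (4.7).

Suppose that $\ell(R)=O(R^\vartheta)$ for some $\vartheta\in[0,1]$. By (4.1), the remaining frequencies contribute at most
$$C\sum_{j\ge0}\frac{R}{R^2+4^j}\,2^{j(\vartheta+13/15)}\le CR^{\vartheta-2/15}.$$
By (4.7) we may start with $\vartheta=1$. After eight repetitions we find $\ell(R)\to0$. So $P$ is constant, and the constant is zero because $G$ has infinite measure. From (4.5) and (4.6),
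$$\int_G|\hat F_+(i\omega)|\,d\omega<\infty. \tag{4.8}$$

*Step 4: conclusion.* We have
$$\hat F_+(i\omega)=\tfrac12\hat F(i\omega)+\frac1{2\pi i}\,\mathrm{p.v.}\!\int\frac{\hat F(i\omega')}{\omega-\omega'}\,d\omega' .$$
Let $R\le\omega\le2R$ and $R\to\infty$. The part of $\hat F$ with $|\omega'|\le\sqrt R$ contributes $(F(0)+o(1))/(i\omega)$. The rest has $L_1$-norm $o(1)$. By the weak type $(1,1)$ inequality for the Hilbert transform, it contributes $o(1/R)$ outside a set of measure $o(R)$. With (4.1),
$$\int_{G\cap[R,2R]}|\hat F_+(i\omega)|\,d\omega\ge|F(0)|\log2-o(1).$$
The left side tends to zero by (4.8). Hence $F(0)=0$. □

For blocks of type (b) we use the synthesis theorem of HEDBERG, WOLFF and NETRUSOV [1, Thms. 9.1.3 and 10.1.1] in the following form.

*Let $g\in H^\alpha(\mathbb R)$ and let $E^*$ be closed. Suppose that, for each integer $0\le j<\alpha$, the derivative $g^{(j)}$ vanishes on $E^*$ outside a set of $H^{\alpha-j}$-capacity zero. Then $g$ is a limit in $H^\alpha$ of functions $\zeta g$, with $\zeta$ smooth and zero near $E^*$.*

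THEOREM 4.3. *Assume (H2), and let $E_i^*$ be the set of non-isolated points of $E_i$. Then*
$$\mathcal N^0(E)=\{f\in\mathcal N(E):\ K_if=0\text{ near }E_i^*\text{ in }[0,T],\text{ for all }i\}$$
*is dense in $\mathcal N(E)$.*

Proof: Choose $d>0$ and $0=\bar t_0<\bar t_1<\dots<\bar t_{m-1}$ so that $[\bar t_{l-1},\bar t_{l-1}+d]$ lies strictly before $I_l$ and strictly after the preceding blocks. Put
$$X^l=X_{\bar t_l}-X_{\bar t_{l-1}},$$
where $X_{\bar t_m}$ means the identity. The control $X^lf$ vanishes for $t<0$. Its state equals $Lf$ near $I_l$ and is zero near the other blocks. For $f\in H$ we have $f=\sum_lX^lf$.

Let $y\in H$ be orthogonal to $\mathcal N^0(E)$. Then $y_l=(X^l)^*y\in\mathcal H$ is orthogonal to every control in $\mathcal H$ that meets the requirements of $\mathcal N^0(E)$ in block $l$ alone. It suffices to show $\langle y_l,f\rangle=0$ for $f\in\mathcal N(E)$. For type (a) this is trivial if $I_l$ is a point, and otherwise it is Lemma 4.2.

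Let the block be of type (b). By (3.3), $g_i=K_if$ belongs to $H^{\alpha_i}(\mathbb R)$. By Rolle's theorem, its derivatives of order less than $\alpha_i-1/2$ vanish on $E_i^*$. If $j=\alpha_i-1/2$ is an integer, then $g_i^{(j)}\in H^{1/2}$ has Lebesgue points outside a set of capacity zero. At such a point $g_i^{(j-1)}$ is differentiable. If the point lies in $E_i^*$, zeros of $g_i^{(j-1)}$ accumulate there, so the derivative is zero.

The synthesis theorem now gives functions $\zeta_i$, zero near $E_i^*\cap I_l$, for which $\tilde g_i=(\zeta_i-1)g_i$ is arbitrarily small in $H^{\alpha_i}$. These $\tilde g_i$ vanish for $t<0$. By (3.3), $(\mathbf D(s)^{-1})_{ji}=O(|s|^{\alpha_i})$ in a right half-plane. So the inverse Laplace transform of
$$\sum_{i,j\in\mathcal A_l}(\mathbf D^{-1})_{ji}\,\widehat{\tilde g_i}\,e_j$$
is arbitrarily small in $H$ and has the outputs $\tilde g_i$. Adding it to $f$ gives a control with the outputs $\zeta_ig_i$ on $[0,T]$. That control is orthogonal to $y_l$, and therefore so is $f$. □

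## 5. Convergence of the finite element test.

LEMMA 5.1. *If $\|z_j\|=1$ and $z_j\rightharpoonup z\in\mathcal C(E)$, then $\liminf Q(w[z_j],z_j)\ge\delta(E)$.*

Proof: We first show that $q_{uu}\ge\delta(E)$ a.e. Since $n\geq2$, there are functions $\epsilon_j:\Gamma\to\{-1,1\}$ that tend weakly\* to zero. For $f\in H$, the sequence $\epsilon_jf$ tends weakly to zero and satisfies (3.5). Its outputs tend to zero uniformly, by compactness.

Lemma 3.4 gives $\tilde f_j=\epsilon_jf+o(1)$ in $\mathcal N(E)$. Then $Z\tilde f_j=\epsilon_jf/b_u+o(1)$ lies in $\mathcal C(E)$, and its state tends to zero in $Y$. Hence $\delta(E)$ is finite and
$$\int_\Sigma(q_{uu}-\delta(E))f^2b_u^{-2}\,dS\,dt\ge0 .$$
As $f$ is arbitrary, the claim follows.

By compactness again,
$$Q(w[z_j],z_j)=Q(w[z],z)+\int_\Sigma q_{uu}(z_j-z)^2\,dS\,dt+o(1)\ge\delta(E)\big(\|z\|^2+\|z_j-z\|^2\big)+o(1),$$
and the last bracket tends to one. □

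We can now answer the question of the introduction.

THEOREM 5.2. *Assume (H1) and (H2).*

(i) *$\delta_h(E)\to\delta(E)$ as $h\to0$.*

(ii) *If no $E_i$ has an isolated point, then $\delta_h(E_h)\to\delta(E)$ for all tuples $E_h$ of compact sets with $E_{i,h}\to E_i$ in the Hausdorff metric.*

*Both statements persist if the discrete problems use coefficients $b_w,b_u,q_{ww},q_{wu},q_{uu}$ and forms $Q_0$ that depend on $h$ and converge in $L_\infty(\Sigma)$ and in norm, respectively.*

Proof: In case (i) put $E_h=E$.

*Lower bound.* Let $z_h\in\mathcal C_h(E_h)$ have norm one, and let a subsequence converge weakly to $z$. By Lemma 2.1, the outputs $(\Phi_i,w_h[z_h])$ converge uniformly to $(\Phi_i,w[z])$. Hence $z\in\mathcal C(E)$. Lemmas 2.1 and 5.1 give $\liminf\delta_h(E_h)\ge\delta(E)$.

*Upper bound.* Let $f\in\mathcal N^0(E)$. We construct $f_h\in\mathcal N_h(E_h)$ with $f_h\to f$. Split each $E_i$ into a closed set $E_i'$, near which $K_if$ vanishes, and a finite set $P_i$ of isolated points. Lemma 3.4, applied to the constant sequence $f$, gives $\tilde f_h\to f$ with $K_{i,h}\tilde f_h=0$ on a fixed neighbourhood of $E_i'$. In case (ii) the $P_i$ are empty, and we take $f_h=\tilde f_h$.

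In case (i), finitely many conditions remain. For each pair $(i,t)$ with $t\in P_i\cap I_l$ there is a control $f^{i,t}$ with $K_if^{i,t}(t)=1$, whose outputs vanish at all other such pairs and near the respective sets $E_j'$. To obtain it, apply $X^l$ to a multiple of a translate of $r_{i,0}$ from Lemma 3.3, with $\varrho$ small.

Approximate these controls by Lemma 3.4 as well. The matrix of their discrete outputs at the pairs tends to the identity, while the outputs of $\tilde f_h$ there tend to zero. Subtracting from $\tilde f_h$ a combination with coefficients $o(1)$ gives $f_h$.

In both cases $Z_hf_h\in\mathcal C_h(E_h)$ converges to $Zf$. For $f\ne0$ this yields
$$\limsup\delta_h(E_h)\le Q(Lf,Zf)/\|Zf\|^2 .$$
By Theorem 4.3, the infimum of the right side over $\mathcal N^0(E)\setminus\{0\}$ is $\delta(E)$.

Perturbed coefficients leave $\mathcal N_h$ unchanged, and alter $Z_h$ and the quadratic forms by $o(1)$ in norm. So the same proof applies to them. □

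We return to problem (P). Let $u^o$ be admissible, with state $w^o$, and let it satisfy the first order conditions of [11, Thm. 3.1] with nonnegative measures $\lambda_i$. Let (2.1) and (2.2) be the associated linearization and second variation. Their coefficients are bounded by [11, Lemma 4.2]. Let $E_i=\{t:(\Phi_i,w^o(t))=c_i(t)\}$.

THEOREM 5.3. *Assume (H1), (H2) and the following:*

- *$u_1+\varepsilon\le u^o\le u_2-\varepsilon$ for some $\varepsilon>0$;*
- *$\operatorname{supp}\lambda_i=E_i$ for all $i$ (strict complementarity);*
- *no $E_i$ has an isolated point.*

*Then, with $u\ne u^o$ ranging over the admissible controls,*
$$\liminf_{\|u-u^o\|_\infty\to0}\frac{2\,(J(u)-J(u^o))}{\|u-u^o\|^2}=\delta(E)=\lim_{h\to0}\delta_h(E). \tag{5.1}$$
*In particular, local optimality in $L_\infty(\Sigma)$ implies $\delta(E)\ge0$. Quadratic growth in the $L_2$-norm on an $L_\infty$-neighbourhood is equivalent to $\delta(E)>0$.*

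Proof: Let $w_u$ be the state of $u$, and put
$$\mathcal L(u)=J(u)+\sum_i\int\big((\Phi_i,w_u)-c_i\big)\,d\lambda_i .$$
The bounds are inactive, so $\mathcal L'(u^o)=0$. For $z=u-u^o$ with $\|z\|_\infty\to0$, the estimates of [11, Lemmas 4.3–4.5] give
$$\|w_u-w^o-w[z]\|_Y=o(\|z\|),\qquad\mathcal L(u)=J(u^o)+\tfrac12Q(w[z],z)+o(\|z\|^2). \tag{5.2}$$

The inequality "$\ge$" follows by the usual argument, cf. [7]. Take admissible $u^j\to u^o$ along which the quotient in (5.1) is bounded above. Put $z_j=(u^j-u^o)/\|u^j-u^o\|$, and assume $z_j\rightharpoonup z$. Admissibility gives $(\Phi_i,w[z])\le0$ on $E_i$. By (5.2),
$$0\le J(u^j)-\mathcal L(u^j)\le C\|u^j-u^o\|^2,$$
whence $\sum_i\int(\Phi_i,w[z])\,d\lambda_i=0$. Strict complementarity yields $z\in\mathcal C(E)$. Now use $J(u^j)\ge\mathcal L(u^j)$, (5.2) and Lemma 5.1.

For the reverse inequality, let $f\in\mathcal N^0(E)$ be bounded and nonzero. Then $Lf$ is bounded. For small $|\theta|$, the function $w^\theta=w^o+\theta Lf$ satisfies the state constraints, because $K_if$ vanishes near $E_i$. By (H1), the equation
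$$b(t,x,w^\theta,u^\theta)=b(t,x,w^o,u^o)+\theta f$$
can be solved pointwise, with $u^\theta=u^o+\theta Zf+O(\theta^2)$ in $L_\infty(\Sigma)$. The control $u^\theta$ is admissible, its state is $w^\theta$, and $J(u^\theta)=\mathcal L(u^\theta)$. By (5.2), the left side of (5.1) is at most $Q(Lf,Zf)/\|Zf\|^2$.

The bounded elements are dense in $\mathcal N^0(E)$. To see this, apply Lemma 3.4 without discretization to bounded functions converging to a given element. Theorems 4.3 and 5.2 finish the proof. □

The test may also be carried out at computed solutions, with their own active sets.

COROLLARY 1. *Under the assumptions of Theorem 5.3, consider Karush–Kuhn–Tucker points of the semidiscretized problems. Suppose that their constraint values converge uniformly to $(\Phi_i,w^o)$, that their multipliers $\lambda_{i,h}$ converge weakly\* to $\lambda_i$, and that their coefficients converge as in Theorem 5.2. Then the infimum of the discrete second variation over the unit vectors of the discrete critical cone tends to the growth constant (5.1).*

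Here the critical cone consists of the directions whose $i$-th output is nonpositive on the discrete contact set and zero on $\operatorname{supp}\lambda_{i,h}$.

Proof: Every point of $E_i$ is a limit of points of $\operatorname{supp}\lambda_{i,h}$, and every limit of discrete contact points lies in $E_i$. So both families of sets converge to $E_i$ in the Hausdorff metric. The cone lies between the two corresponding spaces $\mathcal C_h$, and Theorem 5.2(ii) applies to each. □

REMARK 1. Assumption (H1) cannot be omitted. Let $\Phi$ be a normalized eigenfunction of $A$, and let $E=[t_1,T]$ with $0<t_1<T$. Take
$$b_w=0,\qquad b_u=1_{(0,t_1)},\qquad Q(w,z)=\|z\|^2-\gamma\|w(T)\|^2 .$$
Then $\mathcal C(E)$ is the hyperplane $(\Phi,w(t_1))=0$, so $\delta(E)<0$ for large $\gamma$. Suppose, however, that the projection of $\Phi$ onto $V_h$ is a cyclic vector of the discrete elliptic operator. Then $z\in\mathcal C_h(E)$ forces $w_h(t_1)=0$, and $\delta_h(E)=1$ for every $h$.

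Cyclicity can be achieved by an arbitrarily small change of any basis of $V_h$. Along a segment of bases the Krylov determinant is a rational function, so it suffices to find one basis of the same size $N$ where it is nonzero. Lanczos' process, applied to a sum of $N$ eigenfunctions with distinct eigenvalues, gives orthonormal $v_1,\dots,v_N\perp\Phi$ with an irreducible tridiagonal stiffness matrix. The basis $(\Phi+v_1)/\sqrt2,v_2,\dots,v_N$ has the required property.

REMARK 2. Isolated contact points behave differently from arcs. If $\Phi$ is smooth and $\Phi=\partial_n\Phi=0$ on $\Gamma$, then $(Kf)'(t_0)=((\Delta-1)\Phi,Lf(t_0))$ depends continuously on $f\in H$. A simple zero of the output therefore cannot be prolonged to an arc by a small change of the control. This is where the curvature term of KAWASAKI [12] arises, which in [4] is a multiple of the square of this derivative. Such a term may be included in $Q_0$, and Theorem 5.2(i) then applies to the enlarged form.

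REMARK 3. We do not know whether Theorem 5.2(i) holds for a weight of infinite order and a contact set with infinitely many components.

## REFERENCES

[1] D. R. Adams and L. I. Hedberg, *Function spaces and potential theory*, Springer, Berlin, 1996.

[2] M. S. Aronna, J. F. Bonnans, and A. Kröner, *State-constrained control-affine parabolic problems I: first and second order necessary optimality conditions*, arXiv:1906.00237.

[3] J. F. Bonnans, C. de la Vega, and X. Dupuis, *First and second order optimality conditions for optimal control problems of state constrained integral equations*, J. Optim. Theory Appl., 159 (2013), pp. 1–40.

[4] J. F. Bonnans and A. Hermant, *No-gap second-order optimality conditions for optimal control problems with a single state constraint and control*, Math. Program., 117 (2009), pp. 21–50.

[5] J. F. Bonnans and P. Jaisson, *Optimal control of a parabolic equation with time-dependent state constraints*, SIAM J. Control Optim., 48 (2010), pp. 4550–4571.

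[6] L. de Branges, *Hilbert spaces of entire functions*, Prentice-Hall, Englewood Cliffs, 1968.

[7] E. Casas, J. C. de los Reyes, and F. Tröltzsch, *Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints*, SIAM J. Optim., 19 (2008), pp. 616–643.

[8] E. Casas, M. Mateos, and A. Rösch, *New second order sufficient optimality conditions for state constrained parabolic control problems*, arXiv:2401.17621.

[9] A. L. Dontchev and W. W. Hager, *The Euler approximation in state constrained optimal control*, Math. Comp., 70 (2001), pp. 173–203.

[10] H. O. Fattorini and D. L. Russell, *Exact controllability theorems for linear parabolic equations in one space dimension*, Arch. Rational Mech. Anal., 43 (1971), pp. 272–292.

[11] H. Goldberg and F. Tröltzsch, *Second order sufficient optimality conditions for a class of nonlinear parabolic boundary control problems*, SIAM J. Control Optim., 31 (1993), pp. 1007–1025.

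[12] H. Kawasaki, *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Program., 41 (1988), pp. 73–96.

[13] B. Laroche, P. Martin, and P. Rouchon, *Motion planning for the heat equation*, Internat. J. Robust Nonlinear Control, 10 (2000), pp. 629–643.

[14] G. Lebeau and L. Robbiano, *Contrôle exact de l'équation de la chaleur*, Comm. Partial Differential Equations, 20 (1995), pp. 335–356.

[15] N. Levinson and H. P. McKean, *Weighted trigonometrical approximation on $R^1$ with application to the germ field of a stationary Gaussian noise*, Acta Math., 112 (1964), pp. 99–143.

[16] F. Ludovici, I. Neitzel, and W. Wollner, *A priori error estimates for state-constrained semilinear parabolic optimal control problems*, J. Optim. Theory Appl., 178 (2018), pp. 317–348.

[17] H. D. Mittelmann, *Verification of second-order sufficient optimality conditions for semilinear elliptic and parabolic control problems*, Comput. Optim. Appl., 20 (2001), pp. 93–110.

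[18] J.-P. Raymond and F. Tröltzsch, *Second order sufficient optimality conditions for nonlinear parabolic control problems with state constraints*, Discrete Contin. Dynam. Systems, 6 (2000), pp. 431–450.

[19] A. Rösch and D. Wachsmuth, *Numerical verification of optimality conditions*, SIAM J. Control Optim., 47 (2008), pp. 2557–2581.
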